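\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mx}[1]{\mathbf{#1}}
\newcommand{\A}{\Mx{A}}
\newcommand{\B}{\Mx{B}}
\newcommand{\X}{\Mx{X}}
\newcommand{\U}{\Mx{U}}
\newcommand{\Q}{\Mx{Q}}
\newcommand{\R}{\Mx{R}}
\newcommand{\K}{\Mx{K}}
\newcommand{\I}{\Mx{I}}
\newcommand{\Hm}{\Mx{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{^{\intercal}}
\newcommand{\pdet}{p_{\mathsf{det}}}
\DeclareMathOperator{\tr}{tr}
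\DeclareMathOperator{\diag}{diag}

\title{Approximate Leverage Score Sampling for\\
Arbitrarily Long Sequences of Matrix Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $T$ matrix least squares problems $\|\A_t\X-\B\|_F^2$ with a common
right-hand side. The design matrices have rank at most $r$ and may depend on all
earlier samples, as they do in alternating least squares. Sampling by approximate
leverage scores of quality $\beta$ reads about $r/(\beta\eps)$ rows of $\B$ per
problem. We show that, up to a logarithm, this many rows suffice for the entire
sequence. If the sampled rows are kept and each problem is solved in their span,
then $s$ rows in total give an average excess residual of at most
$(1+o(1))\,r\ln(s)/(\beta s)$ times $\|\B\|_F^2$, however large $T$ is. For
$\beta=1$, no rule for choosing rows does better, even in the leading constant.
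Solving in the span takes a number of further entries that is independent of the
size of $\B$. A relative error version of the bound shows that an
$\eps$-stationary rank-$r$ CP decomposition of any tensor of fixed order can be
computed from $r/\eps$ fibers in total, up to logarithmic factors and these further
entries. Bounds for individual solves give $r/\eps^2$. We also prove that every
algorithm must read the equivalent of $\Omega(r/\eps)$ fibers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Row sampling makes it possible to solve the matrix least squares problem
$\min_{\X}\|\A\X-\B\|_F^2$ without reading most of $\B$. A solution is called
\emph{$\eps$-accurate} if its squared residual is at most $1+\eps$ times the
minimum. When $\A$ has rank $r$ and rows are drawn by approximate leverage scores
of quality $\beta\in(0,1]$, Larsen and Kolda~\cite{LK} prove that
\begin{equation}\label{eq:LK}
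  s=(r/\beta)\max\{\,C\ln(2r/\delta),\;4/(\delta\eps)\,\},\qquad C\approx 20.91,
\end{equation}
rows yield an $\eps$-accurate solution with probability at least $1-\delta$.

The purpose of \eqref{eq:LK} is to compute CP tensor decompositions by alternating
least squares (ALS) \cite{LaKo22}. There $\B$ is an unfolding of the tensor, its
rows are fibers, and $\A$ changes at every iteration. The quantity of real interest
is the number of fibers needed for the whole decomposition. Existing bounds for
leverage score sampling charge for a new sample at each iteration
\cite{BMM23,CPPL16,LaKo22}, so they grow in proportion to the number of iterations.
Reusing a sample is not covered by \eqref{eq:LK}: the leverage scores move, and the
later design matrices depend on the sample.

We prove that the factor of the number of iterations can be removed. The method is
to spread a budget of $s$ rows evenly over the $T$ problems, keep every row that is
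drawn, and solve each problem in the span of the rows kept so far. Let $g_t$ be the
resulting excess in the squared residual of problem $t$. For every $\B$ and every
adaptively chosen sequence of design matrices, Theorem~\ref{thm:main} gives
\[
  \frac1T\sum_{t=1}^T\E\,g_t\le(1+o(1))\,\frac{r\ln(\beta s)}{\beta s}\,\|\B\|_F^2
  \qquad\text{as }\beta s\to\infty .
\]
The right side does not involve $T$, so the budget can be far below one row per
problem. The theorem also has a high probability form and a relative error form.
For $\beta=1$ and fixed $r$, both the logarithm and the constant $1$ are optimal
among all rules for choosing rows (Theorem~\ref{thm:sharp}).

We then return to tensors. Call a CP model \emph{$\eps$-stationary} if each factor
matrix is an $\eps$-accurate solution of its own subproblem. Take any
$n\times\dots\times n$ tensor of fixed order and a starting model whose loss is
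within a factor $\kappa$ of optimal, and put $\Lambda=1+\log_2(1+\kappa)$.
Theorem~\ref{thm:als} finds an $\eps$-stationary model, with at most $1+\eps$ times
the starting loss, after reading
\[
  O\!\left(\frac{r\Lambda}{\eps}\ln\frac{r\Lambda}{\eps}\right)\text{ fibers}
  \qquad\text{and}\qquad
  \operatorname{poly}(r,\Lambda,1/\eps)\text{ further entries.}
\]
The count obtained from \eqref{eq:LK} is of order at least $r\Lambda/\eps^2$.
Theorem~\ref{thm:cplower} shows that $\Omega(nr/\eps)$ entries are necessary already
for $\kappa=2$. For large $n$, then, the whole computation has the same query
complexity as one of its solves, up to logarithmic factors. No incoherence or
conditioning assumption is made, and the tensor is not preprocessed.

The upper bounds rest on one deterministic matrix inequality
(Theorem~\ref{thm:structural}). It provides a potential function, independent of the
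design matrix, whose decreases under single rows control the error of all design
matrices at once.

\subsection{Problem Setup and Notation}\label{sec:setup}

Fix $\B\in\Real^{N\times n}$. For a design matrix $\A$ with $N$ rows and rank at
most $r$, let $\U$ be an orthonormal basis of its column space. The \emph{leverage
scores} are $\ell_j(\A)=\|\U(j,:)\|_2^2$, and they sum to at most $r$. A probability
distribution $\Mx p$ on $[N]=\{1,\dots,N\}$ has \emph{quality $\beta$} for $\A$ if
\begin{equation}\label{eq:beta}
  p_j\ge\beta\,\ell_j(\A)/r\qquad\text{for all }j\in[N].
\end{equation}

Let $\W$ be a subspace of $\Real^n$, and let $\Q$ be the orthogonal projector onto
$\W^\perp$. The \emph{restricted problem} minimizes $\|\A\X-\B\|_F^2$ over matrices
$\X$ whose rows lie in $\W$. Define
\begin{equation}\label{eq:fg}
  f=\|\B-\U\U\Tr\B\|_F^2\qquad\text{and}\qquad g=\|\U\Tr\B\Q\|_F^2 .
\end{equation}
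The unrestricted minimum is $f$. If $\X\Q=\Mx 0$, then
\begin{equation}\label{eq:pyth}
  \|\A\X-\B\|_F^2=f+g+\|\A\X-\U\U\Tr\B(\I-\Q)\|_F^2 ,
\end{equation}
and the last term can be made zero. So the restricted minimum is $f+g$, and we call
$g$ the \emph{excess}. Enlarging $\W$ cannot increase it.

Our bounds are stated in terms of the function
\begin{equation}\label{eq:Gamma}
  \Gamma(x)=1+\inf_{a>1}\frac{a}{a-1}\bigl(1+\ln(1+ax)\bigr),\qquad x>0.
\end{equation}
Taking $a=2$ gives $\Gamma(x)\le 3+2\ln(1+2x)$. Taking $a=\ln x$ gives
$\Gamma(x)=(1+o(1))\ln x$ as $x\to\infty$. We write $\preceq$ for the positive
semidefinite order.

\subsection{Outline}
Section~\ref{sec:generic} constructs the potential and proves the structural
inequality. Section~\ref{sec:sampling} applies it to approximate leverage score
sampling, including hybrid sampling, and proves the matching lower bound.
Section~\ref{sec:tensor} gives the upper and lower bounds for tensor decomposition.

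\section{Analysis for a Generic Set of Rows}\label{sec:generic}

This section involves no randomness and no design matrix. We work with an arbitrary
$\R\in\Real^{N\times n}$, which will later be the part $\B\Q$ of $\B$ that lies
outside $\W$. Write $\Mx y_j=\R(j,:)\Tr$, and define
\[
  \R^{(j)}=\R\bigl(\I-\Mx y_j\Mx y_j\Tr/\|\Mx y_j\|_2^2\bigr),
\]
with $\R^{(j)}=\R$ if $\Mx y_j=\Mx 0$. Adding row $j$ of $\B$ to $\W$ replaces
$\R=\B\Q$ by $\R^{(j)}$.

\subsection{The Potential}

\begin{definition}[Potential]\label{def:potential}
Fix $\lambda>0$. A vector $\Mx w\in(0,1/\lambda]^N$ is \emph{admissible} for $\R$ if
\[
  \Hm=\I-\R\Tr\diag(\Mx w)\R
\]
is positive definite. For such $\Mx w$, let $\K=\R\Hm^{-1}\R\Tr$ and
\[
  \phi(\R,\Mx w)=\sum_{j=1}^N\psi(w_j)\,K_{jj},
  \qquad\text{where}\quad \psi(x)=1+\ln\frac1{\lambda x}.
\]
The \emph{potential} $\Phi_\lambda(\R)$ is the infimum of $\phi(\R,\Mx w)$ over all
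admissible $\Mx w$.
\end{definition}

Note that $\psi\ge1$ on $(0,1/\lambda]$, so the potential is nonnegative.

\begin{lemma}[Size of the Potential]\label{lem:size}
If $h>0$ and $\|\R\|_F^2\le h$, then
$\Phi_\lambda(\R)\le(\Gamma(h/\lambda)-1)\,h$. The infimum defining
$\Phi_\lambda(\R)$ is attained at a vector with $w_j=1/\lambda$ for every zero row
$j$.
\end{lemma}

\begin{proof}
For $a>1$, set every $w_j$ equal to $1/(\lambda+ah)$. Then
$\Hm\succeq(1-1/a)\I$, so $\Mx w$ is admissible and $\tr\K\le ah/(a-1)$. Also
$\psi(w_j)=1+\ln(1+ah/\lambda)$. Taking the infimum over $a$ proves the bound.

The weight of a zero row affects neither $\Hm$ nor $\phi$, so fix it at $1/\lambda$.
Consider a nonempty sublevel set of $\phi$ in the other weights. Since
$\Hm\preceq\I$, we have $\phi\ge\psi(w_j)\|\Mx y_j\|_2^2$. This keeps those weights
bounded away from zero. Moreover,
\[
  \phi\ge\tr\K\ge\lambda\sum_j w_jK_{jj}=\lambda\tr(\Hm^{-1}-\I),
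\]
which keeps the eigenvalues of $\Hm$ bounded away from zero. Hence the sublevel set
is compact, and $\phi$ attains its minimum.
\end{proof}

The next lemma says that removing a direction from $\R$ changes $\K$ by a rank-one
downdate.

\begin{lemma}[Deflation]\label{lem:deflate}
Let $\Mx w$ be admissible for $\R$, and suppose $\Mx y_j\ne\Mx 0$. Then $\Mx w$ is
admissible for $\R^{(j)}$, and
\[
  \phi(\R^{(j)},\Mx w)=\phi(\R,\Mx w)-\frac1{K_{jj}}\sum_{i=1}^N\psi(w_i)K_{ij}^2 .
\]
Consequently, $\Phi_\lambda(\R^{(j)})\le\Phi_\lambda(\R)$ for every $j$.
\end{lemma}

\begin{proof}
Let $\Mx v=\Mx y_j/\|\Mx y_j\|_2$ and $\Mx P=\I-\Mx v\Mx v\Tr$. The matrix that
takes the place of $\Hm$ for $\R^{(j)}=\R\Mx P$ is
$\Hm'=\Mx P\Hm\Mx P+\Mx v\Mx v\Tr$, which is positive definite. Define
\[
  \Mx G=\Hm^{-1}-\frac{\Hm^{-1}\Mx v\Mx v\Tr\Hm^{-1}}{\Mx v\Tr\Hm^{-1}\Mx v}.
\]
Then $\Mx v\Tr\Mx G=\Mx 0$, so $\Mx P\Mx G=\Mx G$ and
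$\Hm'\Mx G=\Mx P\Hm\Mx G=\Mx P$. It follows that $\Mx P(\Hm')^{-1}\Mx P=\Mx G$. The
matrix that takes the place of $\K$ is therefore
\[
  \R\Mx G\R\Tr=\K-\K(:,j)\K(j,:)/K_{jj}.
\]
Summing its diagonal entries against $\psi(w_i)$ gives the formula.
\end{proof}

\subsection{The Structural Inequality}

The function $\psi$ is chosen so that the optimality condition for $w_j$ evaluates
the decrease in Lemma~\ref{lem:deflate} exactly.

\begin{theorem}[Structural Inequality]\label{thm:structural}
For $\R\in\Real^{N\times n}$ and $\lambda>0$, let
$\Delta_j=\Phi_\lambda(\R)-\Phi_\lambda(\R^{(j)})\ge0$. Then
\[
  \R\R\Tr\preceq\lambda\I+\diag(\Delta_1,\dots,\Delta_N).
\]
\end{theorem}

\begin{proof}
Let $\Mx w$ be the minimizer from Lemma~\ref{lem:size}. We claim that
\begin{equation}\label{eq:claim}
  1/w_j\le\lambda+\Delta_j\qquad\text{for all }j.
\end{equation}
This is immediate if $w_j=1/\lambda$. Otherwise $\Mx y_j\ne\Mx 0$, and $w_j$ can be
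varied in both directions without losing admissibility. From
$\partial\Hm/\partial w_j=-\Mx y_j\Mx y_j\Tr$ we get
$\partial K_{ii}/\partial w_j=K_{ij}^2$. Since $\psi'(x)=-1/x$,
\[
  0=\frac{\partial\phi}{\partial w_j}
   =\sum_{i=1}^N\psi(w_i)K_{ij}^2-\frac{K_{jj}}{w_j}.
\]
Lemma~\ref{lem:deflate} now gives
$\Phi_\lambda(\R^{(j)})\le\phi(\R^{(j)},\Mx w)=\Phi_\lambda(\R)-1/w_j$, which proves
\eqref{eq:claim}.

Admissibility means that $\diag(\Mx w)^{1/2}\R$ has spectral norm less than one.
Hence $\R\R\Tr\preceq\diag(\Mx w)^{-1}$, and \eqref{eq:claim} completes the proof.
\end{proof}

\begin{remark}[Related Potentials]
The use of $\Hm^{-1}$ as a barrier comes from Batson, Spielman, and
Srivastava~\cite{BSS12}. The downdate in Lemma~\ref{lem:deflate} is the Cholesky step
underlying adaptive sampling \cite{DRVW06} and randomly pivoted Cholesky
\cite{CETW}. Those methods choose rows by inspecting the matrix being sampled. Here
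the distribution is dictated by a design matrix, and the potential is never
computed. The logarithmic weight is related to the scalar counting argument for
coverability in online learning \cite{XFBJK23}. The weighted potential and
Theorem~\ref{thm:structural} appear to be new.
\end{remark}

\section{Approximate Leverage Score Sampling with Retained Rows}\label{sec:sampling}

\subsection{Retained Sampling}

Design matrices $\A_1,\dots,\A_T$ of rank at most $r$ arrive one at a time. Each
comes with a distribution $\Mx p_t$ of quality $\beta$. Both may depend in any way on
$\B$ and on all earlier random choices.

\begin{definition}[Retained Sampling]\label{def:scheme}
Let $s>0$ be a budget and $\W_0\subseteq\Real^n$ a starting subspace, possibly
$\{\Mx 0\}$. Set $b=\lceil s/T\rceil$ and $\theta=s/(bT)\le1$. For problem $t$,
perform $b$ independent \emph{trials}. In each trial, with probability $\theta$, draw
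$j$ from $\Mx p_t$ and read row $j$ of $\B$. Let $\W_t$ be the span of $\W_{t-1}$ and
the rows just read. We write $f_t$ and $g_t$ for the quantities \eqref{eq:fg}
belonging to $\A_t$ and $\W_t$.
\end{definition}

The total number of draws is binomial with mean $s$, and it equals $s$ when $T$
divides $s$.

Number the trials $i=1,\dots,bT$, and let $\R_i$ be the matrix $\B\Q$ just before
trial $i$, where $\Q$ accounts for all rows read up to that point. If trial $i$
belongs to problem $t$, set $\hat g_i=\|\U_t\Tr\R_i\|_F^2$. Then $g_t\le\hat g_i$.
Let $\E_i$ denote expectation conditional on everything before trial $i$, including
$\A_t$ and $\Mx p_t$.

\begin{lemma}[One Trial]\label{lem:trial}
For $\lambda>0$, let $D_i\ge0$ be the decrease of $\Phi_\lambda$ in trial $i$. Then
\[
  \hat g_i\le r\lambda+\frac{r}{\beta\theta}\,\E_i D_i .
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:structural} to $\R_i$ and use \eqref{eq:beta}:
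\[
  \hat g_i=\tr(\U_t\Tr\R_i\R_i\Tr\U_t)
  \le\sum_j\ell_j(\A_t)(\lambda+\Delta_j)
  \le r\lambda+\frac r\beta\sum_j p_{t,j}\Delta_j .
\]
The last sum equals $\E_iD_i/\theta$.
\end{proof}

\subsection{Solving the Restricted Problem}

A restricted problem has few unknowns, so it can be solved from individual entries of
$\B$. No further rows have to be read.

\begin{lemma}[Restricted Solve]\label{lem:solve}
Let $\Mx p$ have quality $\beta$ for $\A$, let $\dim\W\le m$ with $m\ge1$, and let
$\gamma,\delta\in(0,1)$. From
\[
  O\!\left(\frac{rm}{\beta}\Bigl(\ln(2rm)+\frac1\gamma\Bigr)\ln\frac2\delta\right)
\]
entries of $\B$ one can compute a matrix $\X$ with rows in $\W$ that satisfies
$\|\A\X-\B\|_F^2\le(1+\gamma)(f+g)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume that $\A\ne\Mx 0$ and $\dim\W=m$. Let $\Mx W$ be an orthonormal basis
of $\W$. In vectorized form, the restricted problem is a least squares problem with
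design matrix $\Mx W\otimes\U$ and one equation per entry of $\B$. Entry $(j,i)$ has
leverage score $\ell_j(\A)\ell_i(\Mx W)$. Sample it with probability
$p_j\ell_i(\Mx W)/m$, which is at least $\beta/(rm)$ times that score. By
\eqref{eq:LK}, $O((rm/\beta)(\ln(2rm)+1/\gamma))$ entries give a
$(\gamma/9)$-accurate solution with probability at least $0.9$. By \eqref{eq:pyth},
such a solution lies within distance $\rho=\frac13\sqrt{\gamma(f+g)}$ of a restricted
minimizer, where the distance between $\X$ and $\X'$ is $\|\A(\X-\X')\|_F$.

We raise the success probability by the usual median argument \cite{HS16}. Compute
$O(\ln(2/\delta))$ independent solutions. With probability at least $1-\delta$, more
than half are within $\rho$ of the minimizer. Around each solution take the smallest
ball containing more than half of the solutions, and return the center of the
smallest such ball. Its radius is at most $2\rho$, and it contains a solution within
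$\rho$ of the minimizer. The returned solution is therefore within $3\rho$, and
\eqref{eq:pyth} gives the result.
\end{proof}

\subsection{Main Theorem for Retained Sampling}

\begin{theorem}[Retained Sampling]\label{thm:main}
Run Definition~\ref{def:scheme} on any $\B$ and any adaptively chosen sequence of
$T$ design matrices. Let $h=\|\B\Q_0\|_F^2\le\|\B\|_F^2$, where $\Q_0$ projects onto
$\W_0^\perp$, and write $\Gamma=\Gamma(\beta s)$.
\begin{enumerate}
\item[(a)] In expectation,
\[
  \E\,\frac1T\sum_{t=1}^T g_t\le\frac{r\,\Gamma}{\beta s}\,h .
\]
\item[(b)] For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \frac1T\sum_{t=1}^T g_t\le\frac{4r\,(\Gamma+\ln(1/\delta))}{\beta s}\,h .
\]
\item[(c)] For every $\eta>0$, with $\Lambda=1+\log_2(1+h/\eta)$,
\[
  \E\,\frac1T\sum_{t=1}^T\frac{g_t}{f_t+g_t+\eta}\le\frac{2r\Lambda\Gamma}{\beta s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
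If $h=0$, every $g_t$ is zero, so assume $h>0$.

(a) Take $\lambda=h/(\beta s)$. The decreases $D_i$ telescope, so
Lemma~\ref{lem:size} gives $\sum_iD_i\le(\Gamma-1)h$. Average Lemma~\ref{lem:trial}
over the $bT$ trials and use $\theta bT=s$:
\[
  \E\,\frac1T\sum_t g_t\le\E\,\frac1{bT}\sum_i\hat g_i
  \le\frac{rh}{\beta s}+\frac{r}{\beta s}(\Gamma-1)h .
\]

(b) Keep the same $\lambda$, and let $\Delta_j$ refer to $\R_i$. Split
$\Mx x\in\Real^N$ as $\Mx x'+\Mx x''$, where $\Mx x'$ is supported on
$\{j:\Delta_j\le h\}$ and $\Mx x''$ on the complement. Bound
$\|\R_i\Tr\Mx x'\|_2^2$ by Theorem~\ref{thm:structural} and
$\|\R_i\Tr\Mx x''\|_2^2$ by $h\|\Mx x''\|_2^2$. This shows that
\[
  \R_i\R_i\Tr\preceq2\lambda\I+2\diag\bigl(\min\{\Delta_j,h\}\bigr).
\]
Let $Z_i=\min\{D_i/h,1\}$ and $\mu_i=\E_iZ_i$. The proof of Lemma~\ref{lem:trial} now
gives $\hat g_i\le2r\lambda+2rh\mu_i/(\beta\theta)$. Since $e^{-z}\le1-z/2$ on
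$[0,1]$, we have $\E_i\exp(\mu_i/2-Z_i)\le1$. Hence $\exp(\sum_i(\mu_i/2-Z_i))$ has
mean at most one. By Markov's inequality and $\sum_iZ_i\le\Gamma-1$, with probability
at least $1-\delta$,
\[
  \sum_i\mu_i\le2\bigl(\Gamma-1+\ln(1/\delta)\bigr).
\]
Averaging the bound on $\hat g_i$ over the trials proves (b).

(c) For $e=0,1,\dots$, let $h_e=2^{-e}(h+\eta)$. Assign trial $i$ to \emph{epoch} $e$
if $h_e/2<\|\R_i\|_F^2+\eta\le h_e$. The epoch is known before the trial. Each epoch
consists of consecutive trials, because $\|\R_i\|_F$ is nonincreasing. A nonempty
epoch has $h_e\ge\eta$, so there are at most $\Lambda$ of them.

In epoch $e$, use $\lambda=h_e/(\beta s)$, and let $D_i'$ be the decrease of this
potential divided by $h_e$. By Lemma~\ref{lem:size}, the $D_i'$ in one epoch sum to
at most $\Gamma-1$.

Let trial $i$ belong to problem $t$ and epoch $e$. Splitting $\R_i$ along the column
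space of $\A_t$ and its complement gives $\|\R_i\|_F^2\le\hat g_i+f_t$. Using
$g_t\le\hat g_i$ and then Lemma~\ref{lem:trial},
\[
  \frac{g_t}{f_t+g_t+\eta}\le\frac{\hat g_i}{f_t+\hat g_i+\eta}
  \le\frac{2\hat g_i}{h_e}
  \le\frac{2r}{\beta s}+\frac{2r}{\beta\theta}\,\E_iD_i' .
\]
The expected average over all trials is thus at most
$\frac{2r}{\beta s}(1+\Lambda(\Gamma-1))\le\frac{2r\Lambda\Gamma}{\beta s}$.
\end{proof}

Part (c) can be put in the form of \eqref{eq:LK}. In the following bound, $s$ counts
the rows for all $T$ problems together.

\begin{corollary}[Relative Error]\label{cor:relative}
Let $\eps,\delta\in(0,1)$, and suppose that $f_t\ge\eta$ for all $t$. If
\[
  s\ge\frac{6r}{\beta\delta\eps}\,\Lambda\,\Gamma(\beta s),
\]
then the expected fraction of problems whose restricted minimizer is not
$\eps$-accurate is at most $\delta$.
\end{corollary}

\begin{proof}
If $g_t>\eps f_t$, then $g_t/(f_t+g_t+\eta)>\eps/(2+\eps)>\eps/3$. Apply Markov's
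inequality to Theorem~\ref{thm:main}(c).
\end{proof}

When $\B$ has rank greater than $r$, one can always take $\eta$ to be the squared
error of its best rank-$r$ approximation.

\begin{remark}[Hybrid Sampling]
The hybrid scheme of \cite{LK,LaKo22} fits the same proof. Before the trials for
problem $t$, read a set of rows whose probabilities sum to at least $\pdet$, and
then draw from $\Mx p_t$ conditioned on the other rows. The deterministic rows cannot
raise the potential, and once read they have $\Delta_j=0$. So Lemma~\ref{lem:trial}
and Theorem~\ref{thm:main} hold with $\beta/(1-\pdet)$ in place of $\beta$, with $s$
counting the random rows. Rows read for earlier problems count toward $\pdet$ at no
cost.
\end{remark}

\begin{remark}[Comparison with Earlier Bounds]
Table~\ref{tab:compare} lists the alternatives. Chen and Price~\cite{CP19} remove the
$\ln r$ from the cost of a fresh sketch, but the factor $T$ remains. Sampling by the
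ridge leverage scores of $\B$ gives one subspace that serves every design matrix
\cite{CMM17}, but finding those scores requires reading all of $\B$.
Theorem~\ref{thm:main} reaches a comparable number of rows using only the scores of
the design matrices. Its guarantee is an average over the problems, and this cannot
be avoided. If $\A_t$ is the $t$th unit vector and $\B$ has one nonzero row in a
random position in $[T]$, then being accurate on every problem takes $\Omega(T)$ rows.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Cost of $T$ problems at accuracy $\eps$ and constant failure probability.
For fresh sketches the probability refers to a given problem, and for retained
sampling to a uniformly random one.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Rows sampled & Other entries of $\B$ read\\
\midrule
Fresh sketches \cite{LK} & $O\bigl(T\,\frac r\beta(\ln r+\frac1\eps)\bigr)$ & none\\[2pt]
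Ridge leverage scores \cite{CMM17} & $O\bigl(\frac r\eps\ln\frac r\eps\bigr)$ & all\\[2pt]
Corollary~\ref{cor:relative}, Lemma~\ref{lem:solve} &
$O\bigl(\frac{r\Lambda}{\beta\eps}\ln\frac{r\Lambda}\eps\bigr)$ &
$T\operatorname{poly}\bigl(\frac{r\Lambda}{\beta\eps}\bigr)$, for all $N$ and $n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality of Retained Sampling}

For a single problem, \eqref{eq:LK} gives an excess of order $r/s$. For a sequence,
the additional logarithm is necessary. A \emph{row selection rule} is any randomized
procedure that reads rows of $\B$, choosing each one on the basis of the design
matrices that have arrived and the rows already read. As before, $g_t$ is the excess
for the span of the rows read before problem $t+1$ arrives.

\begin{theorem}[Sharp Lower Bound]\label{thm:sharp}
Let $a\ge2$ be an integer and $s\ge a^2r$. There are $T$ and a random instance
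$(\B,\A_1,\dots,\A_T)$, drawn in advance and with $\|\B\|_F^2=r$, on which every row
selection rule that reads at most $s$ rows satisfies
\[
  \E\,\frac1T\sum_{t=1}^Tg_t\ge
  \Bigl(1-\frac1a\Bigr)^6\,\frac rs\,\ln\Bigl(\frac{s}{a^2r}\Bigr)\,\|\B\|_F^2 .
\]
\end{theorem}

\begin{proof}
Let $\rho=1-1/a$, let $T\ge1$ be the largest integer with
$\rho^{1-T}\le s/(a^2r)$, and put $q_t=\rho^{T-t}$. Since $\ln(1/\rho)\le1/(a-1)$,
\begin{equation}\label{eq:Tlarge}
  T\ge a\rho\ln\bigl(s/(a^2r)\bigr).
\end{equation}
Choose an integer $L\ge as$ such that every $L/q_t$ is an integer.

The matrix $\B$ is block diagonal, with $r$ independent blocks. In each block, draw a
uniformly random chain $S_1\supseteq\dots\supseteq S_T$ with $|S_t|=L/q_t$, where
$S_1$ is the set of all rows of the block. The block has one column for each of its
rows and one additional column, with corresponding unit vectors $\Mx e_j$ and
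$\Mx e_0$. Row $j$ is
\[
  (\Mx e_0+\sqrt{a-1}\,\Mx e_j)/\sqrt{aL}\quad\text{if }j\in S_T,
\]
and is zero otherwise. Each block has Frobenius norm one. The matrix $\A_t$ has one
column per block, namely the normalized indicator $\Mx u$ of that block's set $S_t$.

Suppose the nonzero rows of block $c$ read by the end of problem $t$ form a set $J$
of size $k=k_{c,t}\le s$. The vector
$\Mx v=\Mx e_0-(a-1)^{-1/2}\sum_{j\in J}\Mx e_j$ is orthogonal to every row read.
So the block contributes to $g_t$ at least
\[
  \frac{(\Mx u\Tr\B\Mx v)^2}{\|\Mx v\|_2^2}
  =\frac{q_t(1-k/L)^2}{a}\cdot\frac{a-1}{a-1+k}
  \ge\frac{\rho^3}{Y_{c,t}},
  \qquad\text{where}\quad Y_{c,t}=\frac{k_{c,t}+a}{q_t}.
\]

During problem $\tau$, the rule's information leaves $S_T$ uniform among the subsets
of $S_\tau$ of size $L$ that agree with the rows read. A newly read row is thus
nonzero with conditional probability at most $L/(|S_\tau|-s)\le q_\tau/\rho$. If it
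is nonzero, it adds $\sum_{t\ge\tau}1/q_t\le a/q_\tau$ to $\sum_{c,t}Y_{c,t}$.
Therefore
\[
  \E\sum_{c,t}Y_{c,t}\le\frac{as}{\rho}+ra^2\rho^{1-T}
  \le\frac{as}\rho+s\le\frac{as}{\rho^2}.
\]
By the Cauchy--Schwarz inequality,
$\E\sum_{c,t}1/Y_{c,t}\ge(rT)^2\rho^2/(as)$. The expected average of $g_t$ is then at
least $\rho^5r^2T/(as)$, and \eqref{eq:Tlarge} finishes the proof.
\end{proof}

\begin{remark}[The Exact Rate]
Fix $r$, let $s\to\infty$, and take $a=\lceil\ln s\rceil$. The lower bound becomes
$(1-o(1))(r\ln s/s)\|\B\|_F^2$. This matches Theorem~\ref{thm:main}(a) with
$\beta=1$. To make retained sampling obey a strict limit of $s$ rows, run it with
budget $s-s^{2/3}$ and stop reading at $s$. The limit is reached with probability
$e^{-\Omega(s^{1/3})}$, which does not affect the leading term because
$g_t\le\|\B\|_F^2$.
\end{remark}

\section{Tensor Decomposition with Retained Fibers}\label{sec:tensor}

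\subsection{CP Models and Their Subproblems}

Let $\mathcal X$ be an $n\times\dots\times n$ tensor of order $d\ge2$. Equal mode
sizes are assumed only to shorten the notation. A \emph{model} $\M$ is a sum of $r$
rank-one tensors, specified by $d$ factor matrices of size $n\times r$. Its
\emph{loss} is $F=\|\mathcal X-\M\|_F^2$, and $F_*$ denotes the infimum of the loss
over all models.

Let $\B^{(k)}\in\Real^{n^{d-1}\times n}$ have the mode-$k$ fibers of $\mathcal X$ as
its rows, and let $\A^{(k)}$ be the Khatri--Rao product of all factor matrices except
the $k$th. Then $F=\|\A^{(k)}\X-\B^{(k)}\|_F^2$, where $\X$ is the transpose of the
$k$th factor matrix. Let $f^{(k)}$ be the minimum over $\X$. The model is
\emph{$\eps$-stationary} if
\[
  F\le(1+\eps)f^{(k)}\qquad\text{for all }k\in[d].
\]
Sampling distributions for $\A^{(k)}$ require no access to $\mathcal X$. The product
of the leverage score distributions of the factors has quality $\beta=r^{2-d}$
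\cite{CPPL16,LaKo22}, and the efficient exact sampler of Bharadwaj et
al.~\cite{BMM23} has $\beta=1$.

We keep one subspace $\W^{(k)}\subseteq\Real^n$ for each mode. It starts as the
column space of the $k$th factor of a given model $\M_1$. A model is
\emph{supported} if the columns of its $k$th factor lie in $\W^{(k)}$ for every $k$.
Let $g^{(k)}$ be the excess \eqref{eq:fg} for $\A^{(k)}$, $\B^{(k)}$, and $\W^{(k)}$.

\subsection{Accuracy of Restricted Steps}

Restricting the ALS update of mode $k$ to $\W^{(k)}$ costs exactly $g^{(k)}$. The
same quantities govern the Gauss--Newton method, which moves all factors together.
Let $\mathcal V_k$ be the linear space of tensors obtained by varying the $k$th
factor of $\M$, and let $\mathcal V_k'$ be the subspace in which that factor has its
columns in $\W^{(k)}$. The Gauss--Newton subproblem projects $\mathcal X$ onto
$\mathcal V=\sum_k\mathcal V_k$. Its restricted version projects onto
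$\mathcal V'=\sum_k\mathcal V_k'$.

\begin{lemma}[Gauss--Newton Excess]\label{lem:gn}
For a supported model,
\[
  \min_{\mathcal Y\in\mathcal V'}\|\mathcal X-\mathcal Y\|_F^2
  =\min_{\mathcal Y\in\mathcal V}\|\mathcal X-\mathcal Y\|_F^2+\sum_{k=1}^dg^{(k)} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal O_k$ be the subspace of $\mathcal V_k$ in which the columns of the
$k$th factor are orthogonal to $\W^{(k)}$. Its tensors have mode-$k$ fibers
orthogonal to $\W^{(k)}$. Because the model is supported, tensors in $\mathcal V'$
or in $\mathcal O_l$ with $l\ne k$ have mode-$k$ fibers in $\W^{(k)}$. So
$\mathcal V$ is the orthogonal direct sum of
$\mathcal V',\mathcal O_1,\dots,\mathcal O_d$. The projection of $\mathcal X$ onto
$\mathcal O_k$ has squared norm $g^{(k)}$ by \eqref{eq:fg}.
\end{proof}

Now let any iterative method generate models $\M_1,\dots,\M_T$, each supported at the
time it is generated, with losses $F_1,\dots,F_T$. In each mode, run
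Definition~\ref{def:scheme} with budget $s$ on the design matrices of these models.

\begin{theorem}[Any Iterative Method]\label{thm:any}
For every $\eta>0$ and $k\in[d]$, with $\Lambda=1+\log_2(1+F_1/\eta)$,
\[
  \E\,\frac1T\sum_{t=1}^T\frac{g_t^{(k)}}{F_t+\eta}
  \le\frac{2r\Lambda\,\Gamma(\beta s)}{\beta s}.
\]
\end{theorem}

\begin{proof}
The fibers of $\M_1$ lie in the starting subspaces, so $h\le F_1$. The $k$th factor
of $\M_t$ is feasible for the restricted problem, so $f_t^{(k)}+g_t^{(k)}\le F_t$.
Apply Theorem~\ref{thm:main}(c).
\end{proof}

Thus a fixed number of fibers keeps both ALS and Gauss--Newton steps accurate on
average, for any number of iterations and any conditioning of the factors.

\subsection{Main Theorem for Alternating Least Squares}

\begin{definition}[ALS with Retained Fibers]\label{def:als}
Given $\M_1$, $\eps\in(0,1)$, and $\kappa\ge1$, set
\[
  \Lambda=1+\log_2(1+\kappa),\qquad\rho=\frac{\eps}{200d},\qquad
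  T=\lceil\Lambda/\rho\rceil,\qquad\gamma=\frac{\eps}{2T}.
\]
Let $s$ be the least positive multiple of $T$ with
$2r\Lambda\Gamma(\beta s)\le\rho\beta s$. For $t=1,\dots,T$:
\begin{enumerate}
\item In every mode $k$, draw $s/T$ fibers from a distribution of quality $\beta$ for
the matrix $\A^{(k)}$ of $\M_t$, and add them to $\W^{(k)}$.
\item Choose a mode $k_t$ uniformly at random. Obtain $\M_{t+1}$ by solving its
restricted problem with Lemma~\ref{lem:solve}, at accuracy $\gamma$ and failure
probability $\rho/T$.
\end{enumerate}
Return $\M_\tau$, where $\tau$ is uniform on $[T]$.
\end{definition}

\begin{theorem}[ALS with Retained Fibers]\label{thm:als}
For every tensor and every starting model with $F_1>0$, Definition~\ref{def:als}
reads at most
\[
  s=O\!\left(\frac{dr\Lambda}{\beta\eps}\ln\frac{dr\Lambda}{\eps}\right)
\]
fibers per mode and $\operatorname{poly}(d,r,\Lambda,1/\beta,1/\eps)$ further
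entries. With probability at least $0.9$, the returned model satisfies
$F\le(1+\eps)F_1$ and
\begin{equation}\label{eq:stationary}
  F-f^{(k)}\le\frac\eps4\Bigl(F+\frac{F_1}{\kappa}\Bigr)
  \qquad\text{for all }k\in[d].
\end{equation}
If $F_1\le\kappa F_*$, then \eqref{eq:stationary} implies that the model is
$\eps$-stationary.
\end{theorem}

\begin{proof}
The bound on $s$ follows from $\Gamma(x)\le3+2\ln(1+2x)$. The further entries come
from $T$ applications of Lemma~\ref{lem:solve} with $m\le r+s$.

Let $\mathcal G$ be the event that all $T$ solves succeed. It has probability at
least $1-\rho$. Every iterate is supported, whether or not $\mathcal G$ holds, so
$\hat f_t^{(k)}:=f_t^{(k)}+g_t^{(k)}\le F_t$. On $\mathcal G$, we have
$F_{t+1}\le(1+\gamma)\hat f_t^{(k_t)}$. In particular, every loss is then at most
$e^{\gamma T}F_1\le(1+\eps)F_1$.

Set $\eta=F_1/\kappa$, and write
\begin{equation}\label{eq:split}
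  \frac{F_t-f_t^{(k)}}{F_t+\eta}=c_t^{(k)}+\frac{g_t^{(k)}}{F_t+\eta},
  \qquad\text{where}\quad
  c_t^{(k)}=\frac{F_t-\hat f_t^{(k)}}{F_t+\eta}\in[0,1].
\end{equation}
By Theorem~\ref{thm:any} and the choice of $s$, the second term has expected average
at most $\rho$ in each mode. For the first term, the inequality $1-x\le\ln(1/x)$
shows that, on $\mathcal G$,
\[
  c_t^{(k_t)}\le\ln\frac{F_t+\eta}{\hat f_t^{(k_t)}+\eta}
  \le\ln\frac{F_t+\eta}{F_{t+1}+\eta}+\gamma .
\]
The logarithms sum to at most $\ln(1+\kappa)\le\Lambda$. The mode $k_t$ is uniform
and is chosen after all the $c_t^{(k)}$ are determined, so
\[
  \E\,\frac1{dT}\sum_{t,k}c_t^{(k)}=\E\,\frac1T\sum_tc_t^{(k_t)}
  \le\frac\Lambda T+\gamma+\Pr(\mathcal G^c)\le3\rho .
\]
Hence the left side of \eqref{eq:split} at $t=\tau$, summed over $k$, has expectation
at most $4d\rho=\eps/50$. By Markov's inequality, \eqref{eq:stationary} fails with
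probability at most $0.08$. Adding $\Pr(\mathcal G^c)\le\rho$ leaves a total below
$0.1$.

Finally, if $F_1\le\kappa F_*$, then $F_1/\kappa\le F$. So \eqref{eq:stationary}
gives $F\le f^{(k)}/(1-\eps/2)\le(1+\eps)f^{(k)}$.
\end{proof}

\begin{remark}[Comparison with Earlier Algorithms]
The descent argument above takes of order $\Lambda/\eps$ iterations for fixed $d$.
With a new sketch of $r/\eps$ fibers in each iteration \cite{BMM23}, the total is at
least of order $r\Lambda/\eps^2$. Convergence of sketched, regularized ALS is studied
in \cite{GAY20}, and sample selection for ALS by an interpolative decomposition in
\cite{FGP26}. Restricting the factors to subspaces goes back to CANDELINC
\cite{CPK80}, and growing such subspaces from fibers is the idea of cross
approximation \cite{OST08}. Krishnamurthy and Singh~\cite{KS14} combine fully read
columns with sparsely read ones, under incoherence assumptions. Song, Woodruff, and
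Zhong~\cite{SWZ19} approximate the global optimum of an arbitrary tensor, but read
all of it. Some such cost is unavoidable for the global problem, since the tensor
could consist of one hidden nonzero entry.
\end{remark}

\subsection{Optimality of the Number of Fibers}

The last result applies to all algorithms, including those that query entries one at
a time. It is an analogue for stationary points of the $\Omega(r/\eps)$ lower bound
for a single regression \cite{CP19}. The requirement on the loss is needed because
the model whose factors are all zero is always stationary.

\begin{theorem}[Lower Bound for Stationary Points]\label{thm:cplower}
Let $d\ge2$, $0<\eps\le10^{-7}$, and $n\ge r/\eps$. Suppose an adaptive randomized
algorithm reads at most $q$ entries and, whenever its starting model has
$F_1\le2F_*$, returns with probability at least $0.9$ an $\eps$-stationary model with
$F\le2F_1$. Then $q\ge nr/(20000\,\eps)$.
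\end{theorem}

\begin{proof}
Let $m=\lfloor1/(4000\eps)\rfloor\ge2500$, and note that $rm\le n$. The only nonzero
rows of $\B=\B^{(1)}$ will be the $rm$ fibers indexed by $(j,1,\dots,1)$ with
$j\le rm$. Divide them into $r$ groups of size $m$, and let the columns of $\U$ be
the normalized indicators of the groups. Let $\Mx E$ have independent uniform signs
in these rows and zeros elsewhere. Set
\[
  \B=\mu\,\U\,[\,\I_r\;\;\Mx 0\,]+\Mx E,\qquad\mu=3\sqrt{rmn/\eps}.
\]
The first term is the unfolding of a model with $r$ components, which we take as
$\M_1$. Thus $F_1=rmn$.

We first check the condition on the starting model. The unfoldings of two models
differ by a matrix of rank at most $2r$. By the Eckart--Young theorem and the
Cauchy--Schwarz inequality,
\[
  F_1-F_*\le\sum_{i\le2r}\sigma_i^2(\Mx E)\le\sqrt{2r}\,\|\Mx E\Mx E\Tr\|_F .
\]
We have $\E\|\Mx E\Mx E\Tr\|_F^2=rmn^2+rm(rm-1)n\le2rmn^2$, so the right side has
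mean at most $2F_1/\sqrt m$. By Markov's inequality, $F_1\le2F_*$ with probability at
least $0.92$. The algorithm therefore succeeds on this random input with probability
greater than $0.8$.

Next, a successful output determines $\U\Tr\B$ accurately. Let $\Mx M$ be its
unfolding, and let $\Mx P$ project onto the column space of its matrix $\A^{(1)}$.
Since $\Mx P\Mx M=\Mx M$,
\[
  \mu\|(\I-\Mx P)\U\|_F\le\|\Mx M-(\B-\Mx E)\|_F\le\sqrt F+\sqrt{F_1}\le3\sqrt{F_1}.
\]
So $\|(\I-\Mx P)\U\|_F\le\sqrt\eps$. Stationarity gives
$\|\Mx P(\B-\Mx M)\|_F^2=F-f^{(1)}\le\eps F$. Writing
$\U\Tr=\U\Tr\Mx P+\U\Tr(\I-\Mx P)$, we obtain
\begin{equation}\label{eq:success}
  \|\U\Tr(\B-\Mx M)\|_F^2\le4\eps F\le8\eps rmn\le rn/500 .
\end{equation}

Now suppose $q\le rmn/4$. Condition on the algorithm's random choices and the entries
it reads. This fixes $\Mx M$ and leaves the unread signs independent and uniform.
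Each of the $rn$ entries of $\U\Tr(\B-\Mx M)$ involves its own set of $m$ signs. For
at least half of them, the number $u$ of unread signs is at least $m/2$. Such an
entry is a constant plus $S/\sqrt m$, where $S$ is a sum of $u$ signs.

Since $\E S^4\le3u^2$, the Paley--Zygmund inequality gives
$\Pr(S^2\ge u/2)\ge1/12$. By the symmetry of $S$, the square of the entry is at least
$1/4$ with probability at least $1/24$. These events are independent. By a Chernoff
bound, at least $rn/96$ of them occur, except with probability $e^{-rn/384}$. In that
case the left side of \eqref{eq:success} is at least $rn/384$, and the algorithm has
failed. This contradicts the success probability of $0.8$. Hence
$q>rmn/4\ge nr/(20000\eps)$.
\end{proof}

\begin{remark}[Comparison of the Two Bounds]
For fixed $d$ and $\beta=1$, the further entries in Theorem~\ref{thm:als} number
$r^2\Lambda^3/\eps^4$, up to logarithmic factors. For fixed $\kappa\ge2$ and large
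$n$, the query complexity of finding an $\eps$-stationary model therefore lies
between
\[
  \Omega\Bigl(\frac{nr}{\eps}\Bigr)\qquad\text{and}\qquad
  O\Bigl(\frac{nr}{\eps}\ln\frac r\eps\Bigr).
\]
Theorem~\ref{thm:sharp} shows that a logarithm is needed for general sequences. We do
not know whether it, or the factor $\Lambda$, is needed for stationary points. These
bounds count entries read. The arithmetic cost of Definition~\ref{def:als} is
polynomial, and we have not optimized it.
\end{remark}

\end{document}
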